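\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{\bf Confidence Intervals for the Effect of One Series on Many Others in High-dimensional Sparse Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applications of vector autoregression (VAR) often ask whether one series predicts many others. This is a question about a column of the transition matrix. De-biased Lasso theory treats individual entries and requires $m=s\log p=o(\sqrt n)$, where $s$ is the sparsity, $p$ the dimension and $n$ the sample size. In this article, we determine how accurately the norm of a column can be inferred. For $n\le p\le n^2$ and $s\le p^{2/3-\nu}$, the minimax squared length of a confidence interval is of order $\sqrt p/n+(m/n)\min\{1,\sqrt{pm}/n\}$. This is also the squared separation needed to test whether one series Granger-causes the rest. When $p\ge n^{1+\nu}$, the accuracy of an oracle that knows all nuisance parameters is attainable if and only if $m=O(\max\{n^{2/3},\sqrt p\})$. The square-root barrier therefore fails for columns, even when the equations have unrelated supports. The optimal procedure learns its de-biasing matrix sequentially and takes exponential time. A polynomial-time version has oracle accuracy for $m=O(\sqrt p)$, and we prove that low-degree polynomials cannot extend this range.
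\end{abstract}

\noindent{\it Keywords:} De-biased Lasso, Granger causality, High-dimensional time series, Minimax rate, Statistical-computational gap

\section{Introduction}

Sparse VAR models are a standard tool for finding predictive relationships among many time series. Basu and Michailidis (2015) established error bounds for the Lasso in these models. Inference has mostly built on the de-biased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), with time series versions developed by Krampe et al.\ (2021), Adamek et al.\ (2023) and Deshpande et al.\ (2023), among others.

Zhu and Liu (2020) obtained confidence intervals for single entries of the transition matrix. They assumed that the rows of this matrix, and of the inverse stationary covariance, have $s=o(\sqrt n/\log p)$ non-zero elements. Their main empirical finding, however, is that a few stocks, notably Newmont Corporation, predict most of the others. Entrywise theory does not cover such a statement. The errors within a column are correlated, and the small biases of its many entries add up.

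The accumulation of bias appears severe. Write $m=s\log p$ and consider the effect of one series on $d$ others. If all other parameters were known, effects with squared norm of order $\sqrt d/n$ could be detected. We call this the oracle rate. Adding the usual squared remainders of the de-biased Lasso gives $dm^2/n^2$, which is below the oracle rate only if $m\lesssim\sqrt n/d^{1/4}$. For independent data, Xia et al.\ (2018) studied joint tests across responses, and Bellec and Romon (2021) constructed confidence ellipsoids for the effect of one covariate on $d$ responses. When the design covariance is unknown and both sparsities equal $s$, these ellipsoids require $s\sqrt d\ll\sqrt n$ up to logarithms. For one equation, the restriction $m\lesssim\sqrt n$ is unavoidable (Cai and Guo, 2017). One might therefore expect that more equations require a sparser model.

We show that the opposite is true. Our contributions are as follows.

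First, we construct confidence intervals for the norm of the effect. When $d$ is at least of order $n$, they attain the oracle rate for $m\lesssim\max\{n^{2/3},\sqrt d\}$. We impose only the two kinds of sparsity used by Zhu and Liu (2020). The supports of different equations may be unrelated, and the error covariance may be dense and unknown.

Second, we prove lower bounds that match up to constants for a whole column, and up to a logarithm for smaller groups. For a whole column the critical sparsity can exceed $\sqrt p$, where the usual comparison with pure noise fails. We use a null hypothesis under which part of the confounding is already present.

Third, we prove a limit for low-degree polynomials. For a whole column it agrees with the performance of a simple polynomial-time estimator, which indicates a statistical-computational gap when $n\ll p\ll n^{4/3}$.

Several ingredients come from earlier work. Estimating squared norms by inner products of independent averages is classical; see Chen and Qin (2010). Our polynomial-time rate has the same form as a rate of Carpentier and Verzelen (2021) for testing sparsity in one regression. The sequential construction uses exponential weights and Blackwell's approachability principle (Cesa-Bianchi and Lugosi, 2006), and Deshpande et al.\ (2023) also choose de-biasing matrices predictably. The lower bounds combine the cancellation of Cai and Guo (2017) with a sparse canonical correlation model, as studied by Gao et al.\ (2017). To our knowledge, the rate, its threshold and Algorithm~\ref{alg} are new.

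\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A vector is $s$-sparse if it has at most $s$ non-zero elements, and $x_+=\max(x,0)$. Positive constants $c,C$ may change between lines but do not depend on $n,p,d,s$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

Section 2 describes the methods, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the supplementary material.

\section{Methods}

We observe $\mathbf y_0,\dots,\mathbf y_n$ from the stationary model
\[
\mathbf y_t=A\mathbf y_{t-1}+\mathbf e_t,\qquad \mathbf e_t\ \text{i.i.d.}\ \mathcal N_p(0,\Sigma_{\mathbf e}),\qquad \Sigma=\Cov(\mathbf y_t),
\]
with $p\ge n$. Fix a series $j$ and a set $G$ of $d$ other series. Let $a=(a_{ij})_{i\in G}$. Our target is $\|a\|$, which is zero exactly when series $j$ does not Granger-cause any member of $G$ one step ahead.

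Put $X_t=y_{j,t-1}$, $W_t=\mathbf y_{-j,t-1}$, $Y_t=\mathbf y_{G,t}$ and $\Sigma_W=\Cov(W_t)$. The nodewise regression is
\[
X_t=\gamma^\T W_t+Z_t,\qquad \Cov(W_t,Z_t)=0,\qquad \tau^2=\Var(Z_t).
\]
Then $\Cov(Y_t,Z_t)=\tau^2a$. The population regression of $Y_t$ on $W_t$ has coefficient matrix $\Phi=A_{G,-j}+a\gamma^\T$.

Let $\ell=\lfloor n/14\rfloor$ and $I_k=\{2k\ell+1,\dots,(2k+1)\ell\}$ for $k=0,\dots,6$. We write $\avg_k$ for an average over $t\in I_k$. The tuning constants below depend only on the constants $K$ and $\rho$ of Assumption~\ref{a1}.

\subsection{A pooled de-biased estimator}

On $I_0$, regress $X_t$ and each component of $Y_t$ on $W_t$ by the Lasso, with penalty $2\lambda_0\|\cdot\|_1$ and $\lambda_0=C\sqrt{\log p/n}$. Let $\hat\gamma$ keep the $s$ coefficients of largest magnitude in the first regression. Let $\hat\Phi$ be the matrix of coefficients of the other regressions, with its singular values capped at $K$. Treating these estimates as fixed, set
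\[
R_t=Y_t-\hat\Phi W_t,\qquad M=\Cov(R_t,W_t)=(\Phi-\hat\Phi)\Sigma_W,\qquad \delta=\gamma-\hat\gamma.
\]
Given a de-biasing matrix $H$, compute, for $k=3,4$,
\[
\tilde\gamma_k=\hat\gamma+H\avg_k\{W_t(X_t-\hat\gamma^\T W_t)\},\qquad
\hat c_k=\avg_{k+2}\{R_t(X_t-\tilde\gamma_k^\T W_t)\}.
\]
With $\hat\tau^2=\avg_3(X_t-\hat\gamma^\T W_t)^2$, the estimator of $\|a\|$ is
\[
\hat h(H)=(\hat c_3^\T\hat c_4)_+^{1/2}/\hat\tau^2.
\]
For independent segments, both $\hat c_3$ and $\hat c_4$ have conditional mean
\begin{equation}\label{mean}
\theta=\tau^2a+M(I-H\Sigma_W)\delta.
\end{equation}
We therefore want $M(I-H\Sigma_W)$ to be small on sparse vectors. To control the variance, we also need $\|H\|\lesssim1$ and $\|H\|_F^2\lesssim n$. The choice $H=0$ gives a polynomial-time estimator.

\subsection{Learning the de-biasing matrix}

Direct estimation of $Mv$ for a unit vector $v$ has squared error of order $d/n$, which is too large. The number $\|Mv\|^2$ can be estimated more accurately, and we use such numbers to find the directions that need correction.

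Let $g=\lceil C_g\log p\rceil$ with $C_g$ large, and let $L=\lfloor\ell/(2g)\rfloor$. In each of $I_1$ and $I_2$, take $L$ batches of $g$ consecutive times, separated by gaps of length $g$. Let $\hat M_l$ be the average of $R_tW_t^\T$ over batch $l$ of $I_1$. Let $\hat\Sigma_l$ be the average of $W_tW_t^\T$ over batch $l$ of $I_2$. For a small constant $c_1$, define
\[
\kappa=\lceil\sqrt{dm}+mg\rceil,\qquad \eta=\frac{c_1mg}{L\kappa}.
\]
For each set of $2s$ coordinates of $\mathbb R^{p-1}$, take a $1/2$-net of the unit vectors supported on it. Their union $\mathcal V$ can be chosen so that $|\mathcal V|\le(5p)^{2s}\le e^{5m}$.

The algorithm makes two passes. In each, round $l$ produces a vector $\xi_l(v)$ for every $v\in\mathcal V$. The earlier rounds of the same pass define
\begin{equation}\label{weights}
S_l(v)=\sum_{k<l}\xi_k(v),\quad
U_l(v)=\sum_{i<k<l}\xi_i(v)^\T\xi_k(v),\quad
\mu_l(v)=\frac{e^{\eta U_l(v)}}{\sum_{w\in\mathcal V}e^{\eta U_l(w)}}.
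\end{equation}

\begin{algo}[Construction of the de-biasing matrix]\label{alg}
If $\kappa>Lg$, return $\hat H=0$. Otherwise proceed as follows.
\begin{enumerate}
\item For $l=1,\dots,L$, let $\Pi_l$ be the projection onto $\kappa$ leading eigenvectors of $\sum_v\mu_l(v)vv^\T$, and set
\[
\xi_l(v)=\hat M_l(I-\Pi_l)v.
\]
At the end, put $\bar\Pi=L^{-1}\sum_l\Pi_l$.
\item Restart \eqref{weights}. For $l=1,\dots,L$, take the compact singular value decomposition
$\sum_v\mu_l(v)\bar\Pi S_l(v)v^\T=\sum_i\sigma_iu_iw_i^\T$. Set
\[
O_l=\sum_iu_iw_i^\T,\qquad \xi_l(v)=\bar\Pi(I-KO_l\hat\Sigma_l)v.
\]
\item Return $\hat H=KL^{-1}\bar\Pi\sum_lO_l$.
\end{enumerate}
\end{algo}

The first pass makes $M(I-\bar\Pi)$ small on sparse vectors. The second makes $\hat H\Sigma_W$ act like $\bar\Pi$ on sparse vectors, without estimating $\Sigma_W^{-1}$.

\section{Theoretical results}

\subsection{Validity and length of the intervals}\label{s:upper}

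Fix $K\ge2$ and $\rho\in(0,1)$. Let $\mathcal P$ be the class of models that satisfy the following assumptions.

\begin{assumption}\label{a1}
The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|A^k\|\le K\rho^k$ for all $k\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
Every row of $A_{G,-j}$ is $s$-sparse.
\end{assumption}
\begin{assumption}\label{a3}
The vector $\gamma$ is $s$-sparse.
\end{assumption}

Assumption~\ref{a1} makes stability uniform in $p$. Assumptions~\ref{a2} and \ref{a3} are the sparsity structures of Zhu and Liu (2020), without their restriction $m=o(\sqrt n)$. The last concerns only row $j$ of $\Sigma^{-1}$. Throughout this subsection, the model is in $\mathcal P$ and $m\le c_0n$, for a small $c_0=c_0(K,\rho)$.

\begin{proposition}\label{p1}
With probability at least $1-C/p$,
\[
\|\delta\|^2\le Cm/n,\qquad \|M\|\le C,\qquad \|M\|_F^2\le Cdm/n.
\]
\end{proposition}

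Proposition~\ref{p1} is a standard Lasso bound. The next result is the main step.

\begin{proposition}\label{p2}
The output of Algorithm~\ref{alg} satisfies $\|\hat H\|\le K$ and $\|\hat H\|_F^2\le K^2n$. With probability at least $1-C/p$, every $2s$-sparse $v$ satisfies
\[
\|M(I-\hat H\Sigma_W)v\|^2\le C\min\{1,\kappa/n\}\|v\|^2.
\]
\end{proposition}

Define $\bar r$ and $r$ by
\begin{align*}
\bar r^2&=\frac{\sqrt d}n+\frac mn\min\Big\{1,\frac{\sqrt{dm}+m\log p}n\Big\},\\
r^2&=\frac{\sqrt d}n+\frac mn\min\Big\{1,\frac{\sqrt{dm}+m}n\Big\}.
\end{align*}
They differ by at most a factor $\sqrt{\log p}$, and $\bar r\asymp r$ when $d\ge m\log^2p$.

\begin{theorem}\label{t1}
For each $\alpha\in(0,1)$, there are $C_\alpha$ and $p_0$, depending only on $\alpha,K,\rho$, such that for $p\ge p_0$,
\[
\inf_{P\in\mathcal P}P\Big(\|a\|\in[\hat h(\hat H)-C_\alpha\bar r,\ \hat h(\hat H)+C_\alpha\bar r]\Big)\ge1-\alpha.
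\]
The same holds for $\hat h(0)$ with $\bar r^2$ replaced by $(\sqrt d+m)/n$.
\end{theorem}

Rejecting when the interval excludes zero gives a level-$\alpha$ test of Granger non-causality. Its power is at least $1-\alpha$ whenever $\|a\|>2C_\alpha\bar r$.

\subsection{Optimality and computational limits}\label{s:lower}

\begin{theorem}\label{t2}
Fix $\nu>0$ and $\pi_0\in(0,1)$. Suppose that $m\le n$ and $d\le n^2$, and that either
\begin{enumerate}
\item[(i)] $s\le p^{1/2-\nu}$, or
\item[(ii)] $s\le p^{2/3-\nu}$ and $d\ge m$.
\end{enumerate}
There is $c>0$ such that, for all large $p$, every test $\varphi$ satisfies
\[
\sup_{P\in\mathcal P:\,a=0}E_P\varphi+\sup_{P\in\mathcal P:\,\|a\|\ge cr}E_P(1-\varphi)\ge1-\pi_0.
\]
Moreover, any interval for $\|a\|$ with coverage $1-\alpha$ over $\mathcal P$ has length at least $cr$, with probability at least $1-2\alpha-\pi_0$, under some model in $\mathcal P$ with $A=0$.
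\end{theorem}

The proof shows that the term $\sqrt d/n$ is necessary even when all parameters other than $a$ are known. For a whole column, the two theorems give the following answer.

\begin{corollary}\label{c1}
Let $G$ consist of all series other than $j$, with $n\le p\le n^2$ and $m\le c_0n$. Fix $\nu>0$.
\begin{enumerate}
\item[(a)] If $s\le p^{2/3-\nu}$, the minimax squared interval length and the minimax squared testing separation are both of order
\[
\frac{\sqrt p}n+\frac mn\min\Big\{1,\frac{\sqrt{pm}}n\Big\}.
\]
\item[(b)] If $p\ge n^{1+\nu}$, the oracle rate $\sqrt p/n$ is attainable if and only if
\[
s\log p=O\big(\max\{n^{2/3},\sqrt p\}\big).
\]
\end{enumerate}
\end{corollary}

For a general group, solving $r^2\lesssim\sqrt d/n$ gives the following largest orders of $m$ at which the oracle rate is attainable. They are sharp up to a factor $\sqrt{\log p}$ whenever Theorem~\ref{t2} applies, for example when $p\ge n^{2+\nu}$.
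\begin{center}
\begin{tabular}{lccc}
\hline
Group size & $d\le n^{2/3}$ & $n^{2/3}\le d\le n^{4/3}$ & $n^{4/3}\le d\le n^2$\\
Threshold for $m$ & $n^{1/2}d^{1/4}$ & $n^{2/3}$ & $d^{1/2}$\\
\hline
\end{tabular}
\end{center}
The case $d=1$ is the familiar square-root barrier. The middle regime has a simple interpretation. A sparse combination of controls can have squared correlation $m/n$ with the cause and remain unidentified. It can also have a squared effect $\sqrt{dm}/n$ on the group and remain undetected. The product of these two quantities reaches $\sqrt d/n$ at $m=n^{2/3}$.

\begin{theorem}\label{t3}
Fix $\nu>0$ and $\pi_0\in(0,1)$. Suppose that $m\le n$ and $s\sqrt n\le p^{1-\nu}$. There is $c>0$ such that, for all large $p$, there are two mixtures $P_0,P_1$ of models in $\mathcal P$ with the following properties. The components of $P_0$ have $a=0$, and those of $P_1$ have
\[
\|a\|^2\ge c\,\frac mn\min\{1,\sqrt{d/n}\}.
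\]
Every polynomial $f$ of the data with degree at most $s^2/n$ satisfies
\[
|E_{P_1}f-E_{P_0}f|\le\pi_0\{\Var_{P_0}(f)\}^{1/2}.
\]
\end{theorem}

For $d\gtrsim n$, this separation matches the term $m/n$ in the bound for $\hat h(0)$. It exceeds the oracle rate once $m\gg\sqrt d$. Low-degree bounds are standard evidence of computational hardness (Kunisky et al., 2019), but they do not rule out every efficient algorithm.

\section{Conclusion}

We have determined the minimax accuracy with which the effect of one series on all the others can be inferred in a sparse Gaussian VAR. Pooling the equations moves the sparsity threshold from $\sqrt n$ to $\max\{n^{2/3},\sqrt p\}$. The range between $\sqrt p$ and $n^{2/3}$ appears to be computationally hard.

Our intervals use bounds on $s$, $K$ and $\rho$, and their constants are not calibrated for practical use. Assumption~\ref{a1} excludes a pervasive market factor, which would need separate treatment in stock returns. We also leave open the logarithmic gap for small groups, the best polynomial-time rate for $d\ll n$, and simultaneous inference over $j$.

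\section*{References}
{\small
\begin{description}
\item[] Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235.
\item[] Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.
\item[] Bellec, P. C. and Romon, G. (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv preprint.
\item[] Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\item[] Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. \emph{Bernoulli} 27.
\item[] Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item[] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
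\item[] Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.} 118.
\item[] Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45.
\item[] Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \emph{Bernoulli} 27.
\item[] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item[] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.
\item[] van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
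\item[] Xia, Y., Cai, T. T. and Li, H. (2018). Joint testing and false discovery rate control in high-dimensional multivariate regression. \emph{Biometrika} 105.
\item[] Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\item[] Zhu, K. and Liu, H. (2020). Confidence intervals for parameters in high-dimensional sparse vector autoregression. arXiv:2009.09462.
\end{description}}

\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of the theoretical results}

\subsection{Proofs of the results in Section \ref{s:upper}}

The canonical correlations between $\mathbf y_t$ and $\mathbf y_{t+k}$ are the singular values of $\Sigma^{-1/2}A^k\Sigma^{1/2}$, so they are at most $K^2\rho^k$. For large $k$, the mutual information is therefore at most $Cp\rho^{2k}$. By the Markov property and Pinsker's inequality, replacing the $2L$ batches and the other five segments by independent copies changes their joint law by at most $Cn\sqrt p\,\rho^g\le1/p$ in total variation. We treat these pieces as independent from now on.

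\begin{lemma}\label{l1}
Let a vector $\zeta_t$ and a scalar $\chi_t$ be fixed linear functions of $(\mathbf y_{t-1},\mathbf y_t)$, with $\Cov(\zeta_t)\preceq\Gamma$ and $\Var(\chi_t)\le C$. Let $\varepsilon$ be the centered average of $\zeta_t\chi_t$ over $k$ consecutive times. For $q\ge1$, with probability at least $1-e^{-q}$,
\begin{equation}\label{conc}
\|\varepsilon\|\le C(\tr\Gamma+q\|\Gamma\|)^{1/2}(k+q)^{1/2}/k.
\end{equation}
Also $\Cov(\varepsilon)\preceq C\Gamma/k$, and $Ee^{u^\T\varepsilon}\le\exp(Cu^\T\Gamma u/k)$ whenever $u^\T\Gamma u\le ck$.
\end{lemma}

\begin{proof}
Take an independent copy $(\zeta',\chi')$ of the path and write
\[
\zeta\chi-\zeta'\chi'=\tfrac12(\zeta+\zeta')(\chi-\chi')+\tfrac12(\zeta-\zeta')(\chi+\chi').
\]
Each term on the right has the law of the process $\zeta\chi'$. By Jensen's inequality, the $L^q$ norm of $\|\varepsilon\|$ is at most twice that of $\|k^{-1}\sum_t\zeta_t\chi_t'\|$. Since correlations decay geometrically, the sum is, given $\chi'$, Gaussian with covariance at most $C\|\chi'\|^2\Gamma$. Gaussian concentration, applied to this sum and then to $\|\chi'\|$, bounds the $L^q$ norm by the right side of \eqref{conc}. Markov's inequality gives \eqref{conc}. The same moment bound for $u^\T\zeta_t$ is at most $Cq(u^\T\Gamma u/k)^{1/2}$, which gives the other claims.
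\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
Each of the $d+1$ regressions has a $2s$-sparse population coefficient and a residual that is uncorrelated with $W_t$. Let $\hat\Sigma=\avg_0W_tW_t^\T$ and $k=\lceil C's\rceil$ with $C'$ large. Apply Lemma~\ref{l1} with union bounds over coordinates and over nets of sparse vectors. With probability at least $1-C/p$, all sample covariances of these residuals with components of $W_t$ are at most $\lambda_0/2$ in magnitude, and
\[
|x^\T(\hat\Sigma-\Sigma_W)x|\le\|x\|^2/(2K)\quad\text{for all $k$-sparse }x.
\]

We use the transfer argument of Oliveira (2016). The matrix $D=\hat\Sigma-I/(2K)$ is non-negative on $k$-sparse vectors and has diagonal at most $2K$. For any $x$, let $\bar x$ average $k$ independent draws of $\|x\|_1\operatorname{sign}(x_i)e_i$, where $e_i$ is the $i$th basis vector and $i$ has probability $|x_i|/\|x\|_1$. Then
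\[
0\le E\bar x^\T D\bar x\le(1-1/k)x^\T Dx+2K\|x\|_1^2/k.
\]
Hence $x^\T\hat\Sigma x\ge\|x\|^2/(4K)$ whenever $\|x\|_1\le4\sqrt{2s}\|x\|$.

The basic inequality for the Lasso puts each estimation error $x$ in this cone and gives $x^\T\hat\Sigma x\le3\lambda_0\sqrt{2s}\|x\|$. Thus $\|x\|^2\le Cm/n$. Keeping the $s$ largest coefficients at most doubles the error for $\gamma$. Finally, $\Phi\Sigma_W\Phi^\T\preceq KI$ implies $\|\Phi\|\le K$. Capping singular values is the Frobenius projection onto a convex set that contains $\Phi$, so it does not increase the Frobenius error.
\end{proof}

For the analysis of Algorithm~\ref{alg}, assume $\kappa\le Lg$, which implies $m\le L$. Condition on everything before the pass under consideration, and assume the event of Proposition~\ref{p1}. Let $f_l(v)$ be the mean of $\xi_l(v)$ given the earlier rounds. Suppressing $v$, put
\[
\varepsilon_l=\xi_l-f_l,\qquad F_l=\sum_{k<l}f_k,\qquad \mathcal E_l=\sum_{k<l}\varepsilon_k,
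\]
so that $S_l=F_l+\mathcal E_l$. In both passes $\|f_l\|\le C$. Lemma~\ref{l1} applies conditionally to $\varepsilon_l$, with $\Gamma=CI_d$ in the first pass and $\Gamma=C\bar\Pi^2$ in the second. Since $\tr\bar\Pi^2\le\tr\bar\Pi=\kappa$, both passes satisfy
\begin{equation}\label{trace}
m(\tr\Gamma+m)\le C\kappa^2.
\end{equation}

\begin{lemma}\label{l2}
Let $T$ be a fixed matrix with $\|T\|\le1$, and let $t=\tr(T\Gamma T^\T)$. With probability at least $1-Ce^{-m}$, for all $l\le L+1$ and $v\in\mathcal V$,
\[
\|T\mathcal E_l\|^2\le\frac{CL(t+m)}g,\qquad
\Big|\sum_{k<l}(T\mathcal E_k)^\T T\varepsilon_k\Big|\le\frac{CL\sqrt{m(t+m)}}g,
\]
and $|\sum_{k<l}f_k^\T\varepsilon_k|\le CL$. The constants do not depend on $c_1$.
\end{lemma}

\begin{proof}
Fix $v$. By \eqref{conc}, the variable $g\|T\varepsilon_l\|^2/\{C(t+m)\}$ exceeds $1+q$ with conditional probability at most $e^{-q}$, for $1\le q\le20m$. Its truncation at $1+20m$ thus has a bounded conditional exponential moment. Since $m\le L\le e^m$, a Chernoff bound gives
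\[
\sum_{l\le L}\|T\varepsilon_l\|^2\le CL(t+m)/g
\]
outside an event of probability $Ce^{-10m}$.

Let $x^2=C'L(t+m)/g$. The martingale differences $(T\mathcal E_k)^\T T\varepsilon_k1\{\|T\mathcal E_k\|\le x\}$ are conditionally sub-exponential with scale $Cx/\sqrt g$. By the maximal Bernstein inequality, their partial sums are at most $Cx\sqrt{Lm/g}$ in magnitude, outside an event of probability $Ce^{-10m}$. Now use
\[
\|T\mathcal E_l\|^2=\sum_{k<l}\|T\varepsilon_k\|^2+2\sum_{k<l}(T\mathcal E_k)^\T T\varepsilon_k.
\]
For large $C'$, induction on $l$ gives $\|T\mathcal E_l\|\le x$ for all $l$. This proves the first two claims for $v$. Bernstein's inequality also gives the third. A union bound over $\mathcal V$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
If $\kappa>Lg\asymp n$, the claim follows from $\|M\|\le C$. Otherwise, $\|O_l\|\le1$ gives $\|\hat H\|\le K$ and $\|\hat H\|_F^2\le K^2\kappa$. Put
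\[
b=\frac{\kappa}{Lg},\qquad \vartheta=L\sqrt b,\qquad F_l^*=\max_{v\in\mathcal V}\|F_l(v)\|,\qquad F^*=\max_{l\le L+1}F_l^*.
\]
Then $L\le\vartheta^2\le L^2$ and $\eta=c_1m/\vartheta^2\le c_1/L$. We prove that $F^*\le C\vartheta$ in each pass. Step 1 controls the drift under the weights. Steps 2 and 3 bound $U_l$ from below and above. Step 4 combines the passes.

\textit{Step} 1. We show that, on the events of Lemma~\ref{l2}, both passes satisfy
\begin{gather}
|\mathcal E_l^\T F_l|\le C\vartheta(\|F_l\|+\vartheta),\qquad |\mathcal E_l^\T f_l|\le C\vartheta,\label{cross}\\
\sum_v\mu_l(v)S_l(v)^\T f_l(v)\le C\sqrt b\,(F_l^*+\vartheta).\label{drift}
\end{gather}

In the first pass, take $T=(M^\T M+bI)^{-1/2}M^\T$. Then $\|T\|\le1$ and $\|T\|_F^2\le\|M\|_F^2/b\le C\kappa$, because $dm\le\kappa^2$. Lemma~\ref{l2} gives $\|T\mathcal E_l\|\le C\vartheta$. Hence, for every vector $w$, including data-dependent ones,
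\begin{equation}\label{anyw}
|\mathcal E_l^\T Mw|=|(T\mathcal E_l)^\T(M^\T M+bI)^{1/2}w|\le C\vartheta(\|Mw\|+\sqrt b\,\|w\|).
\end{equation}
Here $f_l=M(I-\Pi_l)v$. Taking $w=\sum_{k<l}(I-\Pi_k)v$ and $w=(I-\Pi_l)v$ gives \eqref{cross}.

The matrix $\sum_v\mu_l(v)vv^\T$ has trace one, so its eigenvalues after the first $\kappa$ are at most $1/\kappa$. Therefore
\[
\sum_v\mu_l(v)\|f_l(v)\|^2\le\|M\|_F^2/\kappa\le Cb.
\]
By \eqref{anyw}, $S_l^\T f_l\le(F_l^*+C\vartheta)\|f_l\|+C\vartheta\sqrt b$. Averaging and applying the Cauchy--Schwarz inequality gives \eqref{drift}.

In the second pass, $\tr\Gamma\le C\kappa$. Lemma~\ref{l2} with $T=I$ gives $\|\mathcal E_l\|\le C\vartheta$, and \eqref{cross} follows. Now $f_l=\bar\Pi(I-KO_l\Sigma_W)v$. In the notation of Algorithm~\ref{alg}, the left side of \eqref{drift} equals
\[
\sum_i\sigma_i\,(u_i^\T w_i-Kw_i^\T\Sigma_Ww_i),
\]
which is non-positive because $\Sigma_W\succeq I/K$.

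\textit{Step} 2. Expanding \eqref{weights},
\[
U_l=\tfrac12\|F_l\|^2+\mathcal E_l^\T F_l-\tfrac12\sum_{k<l}\|f_k\|^2-\sum_{k<l}f_k^\T\varepsilon_k+\sum_{k<l}\mathcal E_k^\T\varepsilon_k.
\]
By Lemma~\ref{l2} with $T=I$ and \eqref{trace}, each of the three sums is at most $C\vartheta^2$ in magnitude. Thus \eqref{cross} gives
\begin{equation}\label{Ulow}
U_l\ge\tfrac14\|F_l\|^2-C\vartheta^2.
\end{equation}

\textit{Step} 3. Let $\Psi_l=\sum_ve^{\eta U_l(v)}$. Let $\mathcal G_l$ be the event that, at round $l$ and for all $v$, \eqref{cross}, \eqref{drift} and $\|\mathcal E_l\|^2\le CL(\tr\Gamma+m)/g$ hold. This event is determined by the earlier rounds. On it,
\[
|S_l^\T f_l|\le C(F_l^*+\vartheta)\le CL,\qquad \eta^2\|S_l\|^2\le Cc_1^2g,
\]
where the second bound uses \eqref{trace} and $m\le L$. For small $c_1$, Lemma~\ref{l1} therefore gives
\[
E(e^{\eta S_l^\T\xi_l}\mid\text{earlier rounds})\le\{1+\eta S_l^\T f_l+C\eta^2(F_l^*+\vartheta)^2\}\exp(C\eta^2\|S_l\|^2/g).
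\]
Recall that $U_{l+1}=U_l+S_l^\T\xi_l$. Bound the last factor uniformly in $v$, average with the weights $\mu_l$, and use \eqref{drift}. On $\mathcal G_l$, the conditional mean of $\Psi_{l+1}$ is then at most $\Psi_le^{h_l}$, where
\[
h_l=C\eta\sqrt b\,(F_l^*+\vartheta)+C\eta^2(F_l^*+\vartheta)^2+C\eta^2L(\tr\Gamma+m)/g^2.
\]
Hence $\Psi_l\prod_{k<l}(e^{-h_k}1_{\mathcal G_k})$ is a non-negative supermartingale that starts at $|\mathcal V|\le e^{5m}$. With probability at least $1-e^{-m}$, it never exceeds $e^{6m}$.

All the $\mathcal G_l$ occur on the events of Lemma~\ref{l2}. By \eqref{trace}, $\eta L^2(\tr\Gamma+m)/g^2\le Cc_1\vartheta^2$. It follows that, for all $l$ and $v$,
\[
U_l\le\eta^{-1}\Big(6m+\sum_{k\le L}h_k\Big)\le6\vartheta^2/c_1+C\vartheta(F^*+\vartheta)+Cc_1(F^*+\vartheta)^2,
\]
with $C$ independent of $c_1$. Choose $c_1$ so that $Cc_1\le1/16$. Comparison with \eqref{Ulow} gives $F^*\le C'\vartheta$.

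\textit{Step} 4. The vector $F_{L+1}(v)/L$ equals $M(I-\bar\Pi)v$ in the first pass and $(\bar\Pi-\hat H\Sigma_W)v$ in the second. Both have norm at most $C\sqrt b$ on $\mathcal V$. By linearity, the bound extends to all $2s$-sparse unit vectors at the cost of a factor two. The result follows from $b\asymp\kappa/n$ and
\[
M(I-\hat H\Sigma_W)=M(I-\bar\Pi)+M(\bar\Pi-\hat H\Sigma_W).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Condition on $I_0,I_1,I_2$, assume the events of Propositions~\ref{p1} and \ref{p2}, and let $H$ be $\hat H$ or $0$. Write $\tilde\gamma_k=\hat\gamma+H(\Sigma_W\delta+\omega_k)$. By Lemma~\ref{l1}, $E\omega_k=0$ and $\Cov(\omega_k)\preceq CI/n$. In particular, $E\|\tilde\gamma_k\|^2\le C+C\|H\|_F^2/n\le C$.

Given $\omega_k$, the vector $\hat c_k$ has mean $\theta-MH\omega_k$, with $\theta$ as in \eqref{mean}, and covariance at most $C(1+\|\tilde\gamma_k\|^2)I/n$. Thus $\hat c_3$ and $\hat c_4$ are independent with mean $\theta$ and a common covariance $\Omega\preceq CI_d/n$. Their inner product has mean $\|\theta\|^2$ and variance
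\[
2\theta^\T\Omega\theta+\tr\Omega^2\le C(\|\theta\|^2/n+d/n^2).
\]
Apply Chebyshev's inequality and $|\sqrt{x_+}-y|\le\min\{|x-y^2|^{1/2},|x-y^2|/y\}$. With probability at least $1-\alpha/3$,
\[
\big|(\hat c_3^\T\hat c_4)_+^{1/2}-\|\theta\|\big|\le C_\alpha d^{1/4}/\sqrt n.
\]
Since $\delta$ is $2s$-sparse, $\|\theta-\tau^2a\|^2$ is at most $C(m/n)\min\{1,\kappa/n\}$ for $H=\hat H$, and at most $Cm/n$ for $H=0$.

Finally, $E\hat\tau^2=\tau^2+\delta^\T\Sigma_W\delta$. By Lemma~\ref{l1}, $|\hat\tau^2-\tau^2|\le Cm/n+C_\alpha/\sqrt n$ with probability at least $1-\alpha/3$. Because $\tau^2\in[1/K,K]$ and $\|a\|\le K$, division by $\hat\tau^2$ preserves both rates.
\end{proof}

\subsection{Proofs of the results in Section \ref{s:lower}}

We begin with a Gaussian second-moment calculation. Inner products are taken under the standard Gaussian law, and $\mathcal L_k$ denotes the Hermite component of $\mathcal L$ of degree $k$.

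\begin{lemma}\label{l3}
Let $B$ be symmetric with $\|B\|<1$. Let $Q,Q'$ have orthonormal columns, with $Q^\T Q'=D$ diagonal. Let $\mathcal L,\mathcal L'$ be the likelihood ratios of $N'\le N$ independent draws from $\mathcal N(0,I+QBQ^\T)$ and $\mathcal N(0,I+Q'BQ'^\T)$. Put
\[
\lambda=\sum_{i,k}B_{ik}^2|D_{ii}D_{kk}|.
\]
Then the odd Hermite components vanish, and $|\langle\mathcal L_{2k},\mathcal L'_{2k}\rangle|\le(N\lambda)^k/k!$ for $k\le N/2$. If $\lambda\le1/2$, then $\langle\mathcal L,\mathcal L'\rangle\le e^{N\lambda}$.
\end{lemma}

\begin{proof}
The likelihood ratios are even functions. Multiplying $B$ by $z\in[0,1]$ multiplies $\mathcal L_{2k}$ by $z^k$. Gaussian integration therefore gives
\[
\sum_kz^k\langle\mathcal L_{2k},\mathcal L'_{2k}\rangle=\det\{I-z(BD)^2\}^{-N'/2}.
\]
The matrix $BD$ has the same eigenvalues as $\operatorname{sign}(D)|D|^{1/2}B|D|^{1/2}$, whose squared Frobenius norm is $\lambda$. By Schur's inequality, $|\tr(BD)^{2k}|\le\lambda^k$. Expanding the log determinant shows that the coefficients above are dominated by those of $(1-z\lambda)^{-N/2}$. Both bounds follow.
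\end{proof}

We now describe the models. Choose $\lceil d/2\rceil$ members of $G$ as responses. From here on, $d$ denotes this number and $Y_t$ these responses, which changes only constants. From the series other than $j$ and the responses, choose $s$ disjoint blocks of size $b_0\asymp p/s$, and let $V_t$ be their values at time $t-1$. All unused series are independent standard white noise.

Let $v$ have one entry $s^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. With $X_t,\Xi_t,\Xi'_t$ independent standard Gaussian white noises, set
\begin{equation}\label{model}
V_t=\phi X_tv+\Xi_t,\qquad Y_t=\beta(v^\T\Xi_t)u+\Xi'_t.
\end{equation}
Since $v^\T\Xi_t=v^\T V_t-\phi X_t$, this is a Gaussian VAR with
\[
a=-\phi\beta u,\qquad \gamma=\phi v/(1+\phi^2),\qquad A^2=0.
\]
It belongs to $\mathcal P$ when $\phi$ and $\beta$ are small. The direct effect of $X_t$ on $Y_t$ is exactly cancelled by the confounding.

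Apart from the unused series, the data are a function of $N=n+2$ independent triples $(X_t,V_t,Y_t)$, and we reveal all of them. For two parameter values $(v,u)$ and $(v',u')$, write
\[
J=s\,v^\T v',\qquad \zeta=\sqrt d\,u^\T u'.
\]
For independent $u,u'$, the variable $\zeta$ is a normalized sum of independent signs. Throughout, $\epsilon>0$ is a small constant, and $o(1)$ refers to $p\to\infty$.

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Up to constants, $r^2$ is the largest of
\[
\sqrt d/n,\qquad (m/n)\min\{1,\sqrt{dm}/n\},\qquad m^2/n^2.
\]
For each term we find two mixtures at total variation distance at most $\pi_0$. One has $A=0$, and the other has a fixed value of $\|a\|^2$ of that order. This proves the claim about tests. It also proves the claim about intervals: under the first mixture, the interval covers both values of $\|a\|$ with probability at least $1-2\alpha-\pi_0$. Under (ii), the third term is dominated by the second and is not needed.

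\textit{Step} 1. Compare standard white noise with $Y_t=\beta X_tu+\Xi'_t$, where $\beta^2=\epsilon\sqrt d/N$. Only $a$ differs between these models. In Lemma~\ref{l3}, $N\lambda\le3\epsilon|\zeta|$. The chi-square divergence of the mixture is thus at most $Ee^{3\epsilon|\zeta|}-1=O(\epsilon)$.

\textit{Step} 2. Use \eqref{model} with $\phi^2=\epsilon m/N$ in both mixtures. Take $\beta=0$ in the first and $\beta^2=\epsilon\min\{1,\sqrt{dm}/N\}$ in the second.

Given $X=(X_t)\in\mathbb R^N$, rotate the $N$ rows so that $X$ becomes $(\|X\|,0,\dots,0)^\T$. The noises keep their law, and now
\begin{equation}\label{rot}
V_1=\phi\|X\|v+\Xi_1,\qquad V_t=\Xi_t\ \ (t\ge2),\qquad Y_t=\beta(v^\T\Xi_t)u+\Xi'_t.
\end{equation}
Replacing $Y_1$ by $\Xi'_1$ costs at most $\beta$ in total variation. After this replacement, $(X,V_1,Y_1)$ has the same law in both mixtures. Conditionally on it, the other rows are standard Gaussian in the first mixture. In the second, they are mixed over $u$ and over the posterior of $v$.

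Apply Lemma~\ref{l3} to these rows, with $B=\left(\begin{smallmatrix}0&\beta\\\beta&\beta^2\end{smallmatrix}\right)$ and $D=\operatorname{diag}(J/s,\zeta/\sqrt d)$. Then
\begin{equation}\label{lam}
N\lambda=\frac{2N\beta^2J|\zeta|}{s\sqrt d}+\frac{N\beta^4\zeta^2}d,
\end{equation}
which is at most $\epsilon J^2\log p/s+2\epsilon\zeta^2$ for our choice of $\beta$. Here $v,v'$ are two independent posterior draws.

The posterior factorizes over blocks. Given $X$, and averaging over $V_1$, the variable $J$ is therefore binomial with $s$ trials. To bound its success probability, put $\psi^2=\phi^2\|X\|^2/s$ and $\Lambda_i=\exp(\psi V_{1i}-\psi^2/2)$ within one block. Two posterior draws have the same joint law as the true position and one posterior draw. Taking the true position to be $1$, the success probability is
\[
E\frac{\Lambda_1}{\sum_i\Lambda_i}\le E\Lambda_1\cdot E\frac1{\sum_{i\ge2}\Lambda_i}\le\frac{e^{2\psi^2}}{b_0-1},
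\]
where the last step uses convexity and $E\Lambda_1=E\Lambda_2^{-1}=e^{\psi^2}$. On $\{\|X\|^2\le2N\}$, which has probability at least $1-e^{-cN}$, we obtain
\begin{equation}\label{EJ}
E(J\mid X)\le Cs^2p^{4\epsilon-1}.
\end{equation}

Both (i) and (ii) imply $s\le p^{2/3-\nu}$, so the bound in \eqref{EJ} is at most $C\sqrt s\,p^{4\epsilon-3\nu/2}$. For integers $i\ge\sqrt s\,p^{-\nu/2}$, it follows that $P(J=i\mid X)\le(Cp^{4\epsilon-\nu})^i$. Since $J\le s$,
\[
E(e^{\epsilon J^2\log p/s}\mid X)\le\exp(\epsilon p^{-\nu}\log p)+\sum_{i\ge1}(Cp^{5\epsilon-\nu})^i=1+o(1)
\]
when $5\epsilon<\nu$. Also $\zeta$ is independent of $J$, and $Ee^{2\epsilon\zeta^2}\le(1-4\epsilon)^{-1/2}$. On $\{\|X\|^2\le2N\}$, the mean conditional chi-square divergence is thus $O(\epsilon)+o(1)$. The total variation distance between the original mixtures is $O(\sqrt\epsilon)+o(1)$.

\textit{Step} 3. Assume (i). In \eqref{model}, take $\phi^2=\beta^2=\epsilon m/N$, fix $u=(1,0,\dots,0)^\T$, and give the first component of $\Xi'_t$ variance $1-\beta^2$. Compare the mixture over $v$ with standard white noise. Lemma~\ref{l3} applies with
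\[
B=\begin{pmatrix}0&\phi&0\\\phi&\phi^2&\beta\\0&\beta&0\end{pmatrix},\qquad D=\operatorname{diag}(1,J/s,1),
\]
so $N\lambda\le5\epsilon J\log p$. Now $J$ is binomial with parameters $s$ and $1/b_0$. The chi-square divergence is at most $\exp(Cs^2p^{5\epsilon-1})-1=o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c1}}]
In (a), $p-1\ge m\log^2p$ for large $p$. Hence $\bar r\asymp r$ and condition (ii) of Theorem~\ref{t2} holds.

In (b), let $m_*=\max\{n^{2/3},\sqrt p\}$. If $m=O(m_*)$, then $\bar r^2=O(\sqrt p/n)$. Conversely, suppose that $m/m_*\to\infty$ along a subsequence. Since $p\ge n^{1+\nu}$, there are $\nu'>0$ and $s'\le\min\{s,p^{2/3-\nu'}\}$ such that $m'=s'\log p$ also satisfies $m'/m_*\to\infty$. Apply Theorem~\ref{t2} to the subclass with sparsity $s'$. Its lower bound exceeds the oracle rate by a factor of order $\min\{m'/\sqrt p,\,m'^{3/2}/n\}$, which diverges.
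\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Use the mixtures of Step 2 above, now with $\beta^2=\epsilon\min\{1,\sqrt{d/N}\}$, and do not replace $Y_1$. Condition on $(X,V_1)$ in \eqref{rot}, whose law is the same under $P_0$ and $P_1$. Then $f$ is a polynomial of degree at most $k_0=s^2/n\le n$ in the remaining coordinates, which are standard Gaussian under $P_0$. Let $\mathcal L$ be their conditional likelihood ratio. By the Cauchy--Schwarz inequality, it suffices to show that
\[
E\sum_{0\le k\le k_0}\|\mathcal L_k\|^2\le1+O(\epsilon).
\]

Given $(v,u)$, the vector $Y_1$ has mean $\beta\chi_vu$, where $\chi_v=v^\T V_1-\phi\|X\|$. For two such Gaussian shifts, the Hermite components of degree $k$ have inner product $(\beta^2\chi_v\chi_{v'}u^\T u')^k/k!$. Together with Lemma~\ref{l3}, this bounds the expectation above by
\begin{equation}\label{ld}
E\Big\{e^{\epsilon|\chi_v\chi_{v'}|}\sum_{0\le k\le k_0/2}\frac{(N\lambda)^k}{k!}\Big\},
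\end{equation}
where $v,v'$ are posterior draws. Each of $\chi_v,\chi_{v'}$ is marginally standard normal, so the first factor has $L^2$ norm $1+O(\epsilon)$.

By \eqref{lam}, $N\lambda\le2\epsilon J|\zeta|\sqrt N/s+\epsilon^2\zeta^2$. A binomial variable with mean $\mu$ has $L^q$ norm at most $C(\mu+q)$. Using \eqref{EJ} and $J\le s\le N$,
\[
\|J\|_{L^{2k}}\le C(s^2p^{4\epsilon-1}+k)+se^{-cN/k}\le C(s^2p^{4\epsilon-1}+k).
\]
Also $\|\zeta\|_{L^q}\le\sqrt q$, and $\zeta$ is independent of $J$. For $4\epsilon\le\nu$ and $1\le k\le k_0/2$, it follows that
\[
\|N\lambda\|_{L^{2k}}\le C\epsilon\Big(s\sqrt{Nk}\,p^{4\epsilon-1}+\frac{k\sqrt{Nk}}s+k\Big)\le C\epsilon k.
\]
The second factor in \eqref{ld} thus has $L^2$ norm at most $1+\sum_{k\ge1}(C\epsilon k)^k/k!=1+O(\epsilon)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
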